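# Asymptotically Optimal Deterministic Mechanisms for Locating a Facility under Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of placing a facility in $[0,B]$ when each of $n\ge2$ agents knows only an interval, of length at most $\delta$, that contains her preferred location. For the average cost, Menon and Larson gave a deterministic minimax dominant mechanism whose maximum regret exceeds the optimum by at most $3\delta/4$. We reduce this additive error to $\delta/8+5B/\sqrt n$, using an anonymous mechanism that does not need to know $\delta$. We also show that every deterministic minimax dominant mechanism has error at least $(1-3/n)\delta/8$. The optimal error therefore tends to $\delta/8$ as $n$ grows, and a previously stated lower bound of $\delta/2$ fails for large $n$. A second mechanism, which uses $\delta$, beats $3\delta/4$ for every $n$. For odd $n$ its error is at most $\frac{2n+1}{4n+4}\delta$, which is optimal among deterministic mechanisms when $B\ge17\sqrt n\,\delta$. Finally, for the maximum cost and $\delta\le B/3$, we show that the optimal deterministic error is $B/4+\delta/32+O(3^{-n/2}\delta)$.

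## 1 Introduction

In the facility location problem, a designer collects the preferred locations of $n$ agents on a line and chooses one point to serve them all. Each agent's cost is her distance from that point, and payments are not allowed. When agents know their preferred locations, the median minimizes the average cost and gives nobody a reason to lie.

Menon and Larson [ML19] asked what can be done when agents know less. A resident may be able to name the part of a street where she wants a bus stop without being able to name the spot. In their model each agent knows an interval of length at most $\delta$ that contains her location. An outcome is judged by its maximum regret over all locations consistent with these intervals. The *error* of a mechanism is the largest amount by which this quantity exceeds its optimal value.

They showed that very weak dominance allows nothing better than a constant mechanism. They then considered *minimax dominance*, where a truthful report minimizes the agent's own maximum regret whatever the others do. Their main theorem gives a minimax dominant mechanism with error $3\delta/4$ for the average cost. They also state a lower bound of $\delta/2$ for anonymous mechanisms with finite range, and ask for tighter bounds and better mechanisms.

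We show that the answer depends on how $n$ compares with $(B/\delta)^2$. For much larger $n$, the optimal error is $(1+o(1))\delta/8$. For $3\le n\le(B/17\delta)^2$, it is $\delta/2+O(\delta/n)$, and we determine it exactly when $n$ is odd. Table 1 lists the results.

| Objective | Upper bound in [ML19] | Our upper bound | Our lower bound |
|---|---|---|---|
| Average cost, $n\ge2$ | $\frac{3\delta}4$ | $\frac\delta8+\frac{5B}{\sqrt n}$ (Thm. 7) | $(1-\frac3n)\frac\delta8$ (Thm. 8) |
| Average cost, odd $n\ge3$ | $\frac{3\delta}4$ | $\frac{2n+1}{4n+4}\delta$ (Thm. 10) | $\frac{2n+1}{4n+4}\delta$ if $B\ge17\sqrt n\,\delta$ (Thm. 11) |
| Average cost, even $n\ge4$ | $\frac{3\delta}4$ | $\frac{n+1}{2n}\delta$ (Thm. 10) | $\frac\delta2$ if $B\ge17\sqrt n\,\delta$ (Thm. 11) |
| Average cost, $n=2$ | $\frac{3\delta}4$ | $\frac{2\delta}3$ (Thm. 10) | – |
| Maximum cost, $n\ge2$, $\delta\le\frac B3$ | $\frac B4+\frac{3\delta}8$ | $\frac B4+\frac{\delta}{32-16\cdot3^{1-\lfloor n/2\rfloor}}$ (Thm. 12) | $\frac B4+\frac\delta{32}$ (Thm. 13) |

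*Table 1: Errors of deterministic minimax dominant mechanisms. Our mechanisms are anonymous and have finite range. Our lower bounds assume neither property.*

### 1.1 Some Q & A

**Where does the improvement come from?** We use a fine grid and put one fictitious agent, or *phantom*, on each grid point. No real agent can then move the outcome by more than one step. An agent whose interval contains both of her possible outcomes has the same maximum regret for each. The mechanism can therefore use both endpoints of her interval without giving her a reason to misreport.

**What about the lower bound of $\delta/2$?** Theorem 7 contradicts [ML19, Theorem 8] for large $n$. That theorem rests on their Lemma 7, which asserts that the range contains widely spaced points. Case 2 of its proof takes four consecutive points $g_1<g_2<g_3<g_4$ of the range and evaluates a certain median as $g_3$. If there is a phantom at $g_2$, that median is $g_2$ instead. Theorem 11 recovers essentially their bound when $B\ge17\sqrt n\,\delta$.

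### 1.2 Related work

**Mechanisms for partially informed agents.** The model, the solution concept and the use of grids are due to [ML19]. So is the idea behind our Lemma 3, which is that one agent can influence another by removing some of her options. Their model builds on the work of Chiesa, Micali and Zhu [CMZ12] on auctions with set-valued information. We know of no later improvement to the bounds of [ML19].

**Facility location and voting on a line.** Phantoms go back to Moulin [Mou80]. Evenly spaced phantoms have been used for estimation and for proportionality [CPS16, FPPV21, ALLW21]. Here we use them to limit each agent's influence. Lemma 2 contains facts familiar from the characterizations in [BJ94, MM11], and we prove the form we need. Berga [Ber98] studies single-plateaued preferences, where indifference also leaves the designer some freedom. Lederer [Led25] studies interval ballots axiomatically, and our Algorithm 2 resembles his endpoint-median rule. For exact reports, Golomb and Tzamos [GT17] showed that the optimal deterministic additive error for the maximum cost is $B/4$.

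## 2 Preliminaries

There are $n\ge2$ agents, and $0<\delta\le B$. Agent $i$ knows an interval $K_i=[a_i,b_i]\subseteq[0,B]$ of length at most $\delta$, whose midpoint we denote by $\mu_i$. A report is *exact* if it is a single point. We write $x^+=\max\{x,0\}$.

For a vector $I=(\ell_1,\dots,\ell_n)$ of locations, $S(I,p)$ denotes either the average or the maximum of the costs $|\ell_i-p|$. The maximum regret of $p$ on the profile $K=(K_1,\dots,K_n)$ is
$$\mathrm{MR}(p)=\max_{I\in K_1\times\dots\times K_n}\Big(S(I,p)-\min_{q\in[0,B]}S(I,q)\Big).$$

### 2.1 Mechanisms, minimax dominance, and error

A mechanism is a deterministic map $F$ from profiles to $[0,B]$. Considering only direct mechanisms loses no generality, by the revelation principle for minimax dominance [ML19, Appendix B].

Fix the reports $K_{-i}$ of the other agents. The *options* of agent $i$ are the outcomes she can bring about, and they form the set $O=\{F(K_i',K_{-i})\}_{K_i'}$. Her *regret* for $p\in O$ is
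$$\max_{\ell\in K_i}\big(|\ell-p|-\operatorname{dist}(\ell,O)\big).$$
An option is *optimal* for her if it minimizes this quantity. The mechanism is *minimax dominant* if $F(K)$ is optimal for every agent on every profile. This is Definition 3 of [ML19], since mixing over reports cannot bring the expected cost below $\operatorname{dist}(\ell,O)$.

The *error* of $F$ is the supremum, over all profiles, of $\mathrm{MR}(F(K))-\min_q\mathrm{MR}(q)$. In the terminology of [ML19], a minimax dominant mechanism with error at most $\alpha$ implements $\alpha$-$\mathrm{OMV}_S$.

### 2.2 Properties of minimax dominant mechanisms

The three lemmas below are proved in Appendix A. Given an option set $O$, define the nondecreasing functions
$$u(a)=a+\operatorname{dist}(a,O),\qquad v(b)=b-\operatorname{dist}(b,O).$$
Note that $u(a)\le o$ for every option $o\ge a$, and $v(b)\ge o$ for every option $o\le b$.

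**Lemma 1.** *Consider an agent with interval $[a,b]$ and option set $O$.*

1. *Her regret for $p$ is $\max\{p-u(a),\,v(b)-p\}$. Hence the optimal options are those nearest to $c=(u(a)+v(b))/2$.*
2. *If $O$ consists of two points, both in $[a,b]$, then both are optimal.*
3. *If $O$ is finite and any three consecutive options span a length of at least $\delta$, then every option nearest to $(a+b)/2$ is optimal. In particular, this holds when $|O|\le2$.*

The next two lemmas are needed only for lower bounds. In both, $F$ is minimax dominant and $A$ is its range.

**Lemma 2.**

1. *Option sets are closed, and the outcome is nondecreasing in each exact report. An outcome $p$ is unchanged if any report is replaced by $p$, or if an exact report $x$ is replaced by a point between $x$ and $p$.*
2. *If the other agents' reports are exact, an agent's option set $O$ equals $A\cap[\min O,\max O]$.*
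3. *If all reports are exact, and some report $x\in A$ is smaller than the outcome, then replacing it by $0$ leaves the outcome unchanged.*

Let $\tau_j$ be the outcome when agent $j$ reports $B$ and everyone else reports $0$.

**Lemma 3.** *Suppose that every agent other than $j$ reports $0$ or $B$, that $j$ reports $[a,b]$, and that the outcome $p$ satisfies $p\ge\tau_j$. Then $j$ has no option strictly between $u(a)$ and $p$ that is smaller than $p$.*

## 3 Implementing the average cost objective

### 3.1 Properties of the maximum regret

For a profile of $N$ intervals, let
$$\varphi(s)=\Big(\tfrac2N\#\{i:b_i>s\}-1\Big)^+,\qquad \psi(s)=\Big(\tfrac2N\#\{i:a_i<s\}-1\Big)^+,$$
$$U(p)=\int_p^\infty\varphi(s)\,ds,\qquad V(p)=\int_{-\infty}^p\psi(s)\,ds.$$
The function $\varphi$ is nonincreasing, $\psi$ is nondecreasing, and both take values in $[0,1]$. The first claim below is an integral version of [ML19, Lemma 1].

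**Lemma 4.** *We have $\mathrm{MR}(p)=\max\{U(p),V(p)\}$. This function is 1-Lipschitz in $p$. It changes by at most $h$ if every endpoint moves by at most $h$.*

*Proof.* For $q\ge p$, the difference $|\ell-p|-|\ell-q|=\int_p^q(2\cdot\mathbf 1[\ell>s]-1)\,ds$ is nondecreasing in $\ell$. The regret of $p$ against $q$ is therefore largest at $\ell_i=b_i$, where it equals $\int_p^q(\frac2N\#\{i:b_i>s\}-1)\,ds$. The integrand is nonincreasing, so the maximum over $q\ge p$ is $U(p)$. Symmetrically, the points $q\le p$ give $V(p)$.

Both $U$ and $V$ are 1-Lipschitz. If the endpoints move by at most $h$, the new value of $U(p)$ lies between $U(p+h)$ and $U(p-h)$, and likewise for $V$. ∎

### 3.2 Implementation with many agents

We first construct a test that decides whether to place the facility to the left or to the right of a point $t\in[0,B]$. Define the *right reach* and *left reach* of the $i$-th interval by
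$$\rho_i(t)=\begin{cases}B&\text{if }t<a_i,\\(b_i-t)^+&\text{otherwise,}\end{cases}\qquad \lambda_i(t)=\begin{cases}B&\text{if }t>b_i,\\(t-a_i)^+&\text{otherwise.}\end{cases}$$
An interval that misses $t$ thus reveals only which side of $t$ it is on. The right reach is nonincreasing in $t$, and the left reach is nondecreasing.

For $z\in[0,B]^N$, put
$$f_z(s)=\Big(\tfrac2N\#\{i:z_i>s\}-1\Big)^+,\qquad \Psi(z)=f_z(0)\int_0^Bf_z(s)\,ds.$$
The function $\Psi$ is symmetric and nondecreasing in each coordinate. We say that $t$ *passes* if $\Psi(\rho(t))>\Psi(\lambda(t))$. If $t$ passes, then so does every smaller point.

**Lemma 5.** *Suppose all intervals have length at most $\delta$. If $\Psi(\rho(t))\le\Psi(\lambda(t))$, then $\mathrm{MR}(t)-\mathrm{MR}(q)\le\delta/8$ for all $q\ge t$. If $\Psi(\rho(t))\ge\Psi(\lambda(t))$, the same holds for all $q\le t$.*

*Proof.* By symmetry it suffices to prove the first claim. Write $\rho=\rho(t)$ and $\lambda=\lambda(t)$, and set
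$$X=f_\rho(0)=\varphi(t),\qquad Y=f_\lambda(0)=\psi(t),\qquad \bar U=\int_0^B f_\rho,\qquad \bar V=\int_0^B f_\lambda.$$
The hypothesis says that $X\bar U\le Y\bar V$. Since $\rho_i\ge(b_i-t)^+$, we have $U(t)\le\bar U$.

Let $D=U(t)-V(t)$. If $D\le0$, then $\mathrm{MR}(q)\ge V(q)\ge V(t)=\mathrm{MR}(t)$ and we are done. So assume $D>0$. Then $X$ and $\bar U$ are positive, and hence so are $Y$ and $\bar V$. To the right of $t$, the function $U$ falls at rate at most $X$, and $V$ rises at rate at least $Y$. Therefore
$$\mathrm{MR}(t)-\mathrm{MR}(q)\le\min\{X(q-t),\,D-Y(q-t)\}\le\frac{XD}{X+Y}.\tag{1}$$

It remains to bound $D$. Let $\sigma_\rho=\sup\{s:f_\rho(s)>0\}$, and define $\sigma_\lambda$ in the same way. Take $0<s<\sigma_\rho$ and $0<s'<\sigma_\lambda$. A strict majority of the intervals have $\rho_i>s$, and a strict majority have $\lambda_i>s'$, so some interval has both properties. This interval has $t$ in its interior, so its length is $\rho_i+\lambda_i$. It follows that $\sigma_\rho+\sigma_\lambda\le\delta$. Since $\bar U\le X\sigma_\rho$, we get
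$$\sigma_\lambda\le\delta-\bar U/X.$$

Next, $\lambda_i>s$ implies $a_i<t-s$ or $b_i<t$. At most $N(1-X)/2$ intervals have $b_i<t$. Hence $f_\lambda(s)\le\psi(t-s)+1-X$, and integrating over $[0,\sigma_\lambda]$ gives
$$\bar V\le V(t)+(1-X)\sigma_\lambda.$$
Combining these bounds with $\bar V\ge X\bar U/Y$, we obtain
$$D\le\bar U-\bar V+(1-X)\sigma_\lambda\le(1-X)\delta-\Big(\frac XY+\frac1X-2\Big)\bar U.$$
The coefficient in parentheses is nonnegative because $Y\le1$. We may therefore replace $\bar U$ by $D\le\bar U$, which gives
$$D\Big(\frac XY+\frac{1-X}X\Big)\le(1-X)\delta.$$

Put $w=\sqrt{X(1-X)}\le1/2$. By the AM–GM inequality,
$$(X+Y)\Big(\frac XY+\frac{1-X}X\Big)=1+\frac{X^2}Y+\frac{Y(1-X)}X\ge1+2w.$$
The right side of (1) is thus at most $\delta w^2/(1+2w)\le\delta/8$. ∎

**An anonymous and minimax dominant mechanism.** We apply the test after rounding the reports and adding the phantoms.

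> **Algorithm 1: the reach mechanism**
>
> 1. Let $m=\lceil\sqrt n\,\rceil$ and $h=B/m$. The grid points are $g_j=(j-\frac12)h$ for $1\le j\le m$. The thresholds are $t_j=jh$ for $1\le j<m$.
> 2. Replace $K_i$ by the convex hull $\hat K_i$ of the grid points it contains. If it contains none, let $\hat K_i$ be the grid point nearest to $\mu_i$, with ties broken to the left.
> 3. Add one phantom with exact report $g_j$ for each $j$, giving a profile of $N=n+m$ intervals.
> 4. Return $g_{1+J}$, where $J$ is the number of thresholds that pass on this profile.

**Lemma 6.** *The reach mechanism is minimax dominant.*

*Proof.* Fix agent $i$ and the other reports. We first show that if some report of $i$ makes $t_{j+1}$ pass, then every report of $i$ makes $t_j$ pass.

Consider agent $i$ together with the phantom at $g_{j+1}$. At $t_{j+1}$, under the first report, their right reaches are $(\rho,0)$ and their left reaches are $(\lambda,B)$, for some $\rho,\lambda\in[0,B]$. At $t_j$, under any report, their right reaches are $(\rho',B)$ and their left reaches are $(\lambda',0)$. After exchanging these two coordinates, the right reaches have weakly increased and the left reaches have weakly decreased. The same holds for every other interval. As $\Psi$ is symmetric and monotone, $t_j$ passes.

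Agent $i$ therefore has either one option or two adjacent options $g_j,g_{j+1}$. In the latter case the outcome is $g_{j+1}$ exactly when $t_j$ passes. There are three possibilities for her true interval.

- **$\hat K_i$ contains both options.** Then so does $K_i$, and both are optimal by Lemma 1(2).
- **$\hat K_i\subseteq[0,g_j]$.** Her reaches at $t_j$ are $\rho_i=0$ and $\lambda_i=B$, the values least favourable to passing. So the outcome is $g_j$. Either $a_i\le g_j$ and $b_i<g_{j+1}$, or $\hat K_i$ is a grid point nearest to $\mu_i$. In both cases $\mu_i\le t_j$, so $g_j$ is optimal by Lemma 1(3).
- **$\hat K_i\subseteq[g_{j+1},B]$.** Symmetrically, the outcome is $g_{j+1}$ and it is optimal. ∎

We can now prove our main theorem.

**Theorem 7.** *For all $n\ge2$ and $\delta\le B$, the reach mechanism is anonymous and minimax dominant, and its error for the average cost is at most*
$$\frac\delta8+\frac{5B}{\sqrt n}.$$
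*The mechanism does not depend on $\delta$.*

*Proof.* Only the error bound remains. Let $p$ be the outcome and let $q\in[0,B]$. Write $\widehat{\mathrm{MR}}$ for the maximum regret on the rounded profile, and $\mathrm{MR}^+$ for the maximum regret after the phantoms are added. Rounding does not lengthen any interval, so Lemma 5 applies to $\mathrm{MR}^+$.

If $q>p+h/2$, then $p+h/2$ is a threshold that does not pass. If $q<p-h/2$, then $p-h/2$ is a threshold that passes. In these cases we use Lemma 5 at that threshold. Together with the Lipschitz property, this gives, for every $q$,
$$\mathrm{MR}^+(p)-\mathrm{MR}^+(q)\le\delta/8+h/2.$$

The total cost of the phantoms, $\sum_j|g_j-x|$, lies in $[0,mB/2]$ for every $x\in[0,B]$. Hence $|N\,\mathrm{MR}^+(x)-n\,\widehat{\mathrm{MR}}(x)|\le mB/2$. Rounding moves each endpoint by at most $h$, so $|\widehat{\mathrm{MR}}(x)-\mathrm{MR}(x)|\le h$ by Lemma 4. Therefore
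$$\mathrm{MR}(p)-\mathrm{MR}(q)\le\Big(1+\frac mn\Big)\Big(\frac\delta8+\frac h2\Big)+\frac{mB}n+2h\le\frac\delta8+B\Big(\frac5{2m}+\frac{9m+4}{8n}\Big).$$
Since $\sqrt n\le m\le\sqrt n+1$, the last factor is at most $\frac{29}{8\sqrt n}+\frac{13}{8n}\le\frac5{\sqrt n}$. ∎

**An unconditional lower bound.** The constant $1/8$ cannot be improved.

**Theorem 8.** *For all $n\ge2$ and $\delta\le B$, every minimax dominant mechanism has error at least $(1-3/n)\delta/8$ for the average cost. If $4$ divides $n$, its error is at least $\delta/8$.*

*Proof.* Let $k=\lceil n/4\rceil$ and $X=1-2k/n$. Suppose $k$ agents report $0$, another $k$ report $\delta$, and the remaining $n-2k$ report $[0,\delta]$. Let $p$ be the outcome.

Assume that $p\ge\delta/2$, the other case being its mirror image about $\delta/2$. Move the $k$ agents at $\delta$ to $p$, one at a time. By Lemma 2(1), the outcome is still $p$.

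On the new profile, $\psi$ vanishes up to $0$ and equals $X$ on $(0,p]$. Also $\varphi\le X$ on $[0,p)$, and $\varphi$ vanishes from $p$ on because $n-2k\le n/2$. Thus $\mathrm{MR}(p)\ge Xp$ and $\mathrm{MR}(p/2)\le Xp/2$. The error is therefore at least $X\delta/4$. Finally, $X\ge(1-3/n)/2$, and $X=1/2$ when $4$ divides $n$. ∎

### 3.3 Implementation with any number of agents

The term $5B/\sqrt n$ is large when there are few agents. A designer who knows $\delta$ can then use a coarse grid. We call the segment between two adjacent grid points an *edge*.

> **Algorithm 2: the light-vote mechanism**
>
> 1. Let $h=\delta/2$ if $n\ge3$, and $h=2\delta/3$ if $n=2$. Take $\lceil B/h\rceil$ grid points with spacing $h$, centred in $[0,B]$. Let $\varepsilon=1/(2n)$.
> 2. On an edge $(g,g')$ with midpoint $t$, agent $i$ casts a positive vote if $\mu_i>t$, and a negative vote otherwise. The vote has size $\varepsilon$, and is called *light*, if $a_i<g$ and $b_i>g'$. Otherwise it has size $1$.
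> 3. If $n\ge4$ is even, a phantom votes $-1$ on every edge.
> 4. An edge passes if its votes have a positive sum. Return the $(1+J)$-th grid point, where $J$ edges pass.

Since $\delta\le2h$, an agent who is light on $(g,g')$ has $\mu_i\in(g,g')$. She therefore votes $+1$ on all earlier edges and $-1$ on all later ones. Every agent's votes are thus nonincreasing from left to right, and the passing edges form an initial segment.

**Lemma 9.** *The light-vote mechanism is minimax dominant.*

*Proof.* Fix agent $i$. Let $M(t)$ be the sum of all other votes, including the phantom's, on the edge with midpoint $t$. Call this edge *pivotal* if $-1<M(t)\le1$. The pivotal edges are consecutive. If there are none, she has a single option. Otherwise her options are exactly their endpoints, and Lemma 1(3) applies.

If each pivotal edge is decided according to the sign of her vote, the outcome is an option nearest to $\mu_i$, and so it is optimal. The remaining case is that she is light on a pivotal edge $(g,g')$, with midpoint $t$, that is decided against her vote.

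Suppose her vote is negative. Then the outcome is $g'$, we have $M(t)>\varepsilon$, and $g$ is optimal. We claim that $u(a_i)=g$. Since $v(b_i)\ge g'$, the claim gives $c\ge t$, so $g'$ is optimal too.

If $n=2$, then $g-h/2=g'-\delta<a_i<g$, and the claim follows. If $n\ge3$, we show that $g$ is her smallest option. Suppose there is a preceding edge.

- If another agent is light on $(g,g')$, that agent votes $+1$ on the preceding edge. So $M(t-h)\ge M(t)+1-\varepsilon>1$.
- Otherwise $M(t)$ is a positive sum of an even number of terms $\pm1$. So $M(t-h)\ge M(t)\ge2$.

In both cases the preceding edge is not pivotal, which proves the claim.

If her vote is positive, then $M(t)\le-\varepsilon$. For $n\ge3$ the same two cases give $M(t+h)\le-1$, so $g'$ is her largest option. For $n=2$ we have $g'<b_i<g'+h/2$. Either way $v(b_i)=g'$ and $u(a_i)\le g$, so the outcome $g$ is optimal. ∎

**Theorem 10.** *For all $\delta\le B$, the light-vote mechanism is anonymous and minimax dominant. Its error for the average cost is at most*
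$$\frac{2n+1}{4n+4}\,\delta\ \text{ for odd }n\ge3,\qquad \frac{n+1}{2n}\,\delta\ \text{ for even }n\ge4,\qquad \frac{2\delta}3\ \text{ for }n=2.$$

*Proof.* Choose coordinates in which the outcome is $0$ and $h=1$, so that $\delta\le2$. Let $\gamma=1/(2n+2)$ for odd $n$, and $\gamma=0$ for even $n$. In these units the three claimed bounds are $\alpha=1-\gamma$, $\alpha=1+1/n$ and $\alpha=1$.

We show that $\mathrm{MR}(0)-\mathrm{MR}(q)\le\alpha$ for $q>0$. For $q\le1-\gamma$ this follows from the Lipschitz property, which also covers the case where $0$ is the last grid point. For larger $q$ we have $\mathrm{MR}(q)\ge V(1-\gamma)\ge V(0)$. It therefore suffices to prove
$$U(0)-V(1-\gamma)\le\alpha.\tag{2}$$

The edge $(0,1)$ does not pass. Let $n_-$ and $n_+$ count the real agents who vote $-1$ and $+1$ on it. The light votes sum to at most $1/2$ in absolute value, so one of the following holds.

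- **Case 1.** $n$ is odd and $n_-\ge n_++1$, or $n$ is even and $n_-\ge n_+$.
- **Case 2.** $n$ is odd and $n_-=n_+$, or $n\ge4$ is even and $n_-=n_+-1$. In addition, at least half of the real agents cast negative votes, and so have $\mu_i\le1/2$.

In both cases $e=n-2n_+\ge0$.

For $s\in(0,1)$, an agent with $b_i>s$ who does not vote $+1$ has $a_i<1-s$. Indeed, either she is light and $a_i<0$, or $a_i+b_i\le1$. Hence $\varphi(s)-\psi(1-s)\le2n_+/n$. Integrating over $[\gamma,1]$ and putting $T=nU(1)$, we get
$$n\big(U(0)-V(1-\gamma)\big)\le n\gamma+2n_+(1-\gamma)+T=n-e(1-\gamma)+T.\tag{3}$$

Agents who vote $-1$ have $b_i\le1$, and light voters have $b_i<2$. So $n\varphi\le(n-2n_-)^+$ on $[1,2)$, and $\varphi$ vanishes from $2$ on. In Case 2, at least half of the agents have $b_i\le3/2$, so $\varphi$ vanishes from $3/2$ on. Thus $T\le(n-2n_-)^+$ in Case 1, and $T\le(n-2n_-)^+/2$ in Case 2.

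For odd $n$ we have $1\le e\le n$. In Case 1, $T\le e-1$, so $e(1-\gamma)-T\ge1-n\gamma\ge n\gamma$. In Case 2, $T\le e/2$, so $e(1-\gamma)-T\ge\frac12-\gamma=n\gamma$. Either way, (3) is at most $n(1-\gamma)$.

For even $n$, Case 1 gives $T\le e$, so (3) is at most $n$. Case 2 gives $T\le e/2+1$, so (3) is at most $n+1$. This proves (2).

For $q<0$, the edge $(-1,0)$ passes whenever it exists. Its votes then satisfy the mirror image of Case 1 or Case 2, and the same argument applies. ∎

**A lower bound for long segments.** Phantoms can separate all the edges only if there are many real agents. With fewer agents, some agent has a long run of options, and this forces a coarse range.

**Theorem 11.** *Let $n\ge3$ and $B\ge17\sqrt n\,\delta$. Every minimax dominant mechanism has error, for the average cost, at least $\frac{2n+1}{4n+4}\delta$ if $n$ is odd and at least $\delta/2$ if $n$ is even.*

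*Proof.* Suppose the error is $\alpha<\delta/2$. We show that $n$ is odd and that $\alpha\ge\frac{2n+1}{4n+4}\delta$.

When all agents report the same point, the outcome is within $\alpha$ of it. So the range $A$ meets every open subinterval of $[0,B]$ of length $\delta$. Also $\frac{n-2}n\tau_j\le\alpha$, so $\tau_j<3\delta/2$ for every $j$. Lemma 3 therefore applies whenever the outcome is at least $3\delta/2$.

**Step 1: an agent with many options.** Let $y_j$ be the outcome when agents $1,\dots,j$ report $B$ and the rest report $0$. Then $\frac{n-2j}ny_j\le\alpha$ for $j<n/2$, and $\frac{2j-n}n(B-y_j)\le\alpha$ for $j>n/2$.

Taking $k=\lfloor(n-\sqrt n)/2\rfloor$ gives $y_{n-k}-y_k\ge B-\sqrt n\,\delta\ge16\sqrt n\,\delta$. Since $n-2k<\sqrt n+2$ and $n\ge3$, some $j$ satisfies $y_j-y_{j-1}\ge7\delta$.

Fix the agents before $j$ at $B$ and the agents after $j$ at $0$. By Lemma 2(2), the options of $j$ are $A\cap[y_{j-1},y_j]$. The window $W=[y_{j-1}+3\delta/2,\;y_j-3\delta/2]$ has length at least $4\delta$.

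**Step 2: a large gap.** Let $g\in A\cap W$, and let $j$ report $[g,g+\delta]$. Then $u(g)=g$ and $v(g+\delta)>g$, so $c>g$. If her options accumulated at $g$ from the right, the outcome $p$ would exceed $g$ and $(g,p)$ would contain an option. This contradicts Lemma 3.

So each point of $A\cap W$ has a successor in $A$, at distance less than $\delta$. Hence $W$ contains four consecutive points $g_1<g_2<g_3<g_4$ of $A$. Put $d_i=g_{i+1}-g_i$ and $t_i=(g_i+g_{i+1})/2$.

Suppose $t_3-t_1<\delta$. For small $\epsilon>0$, agent $j$ can report $[t_1-\epsilon,\,t_3+2\epsilon]$. For this report $u=g_2-2\epsilon$ and $v=g_3+4\epsilon$, so $c=t_2+\epsilon$ and the outcome is $g_3$. But $g_2\in(u,g_3)$, contradicting Lemma 3.

Therefore $d_1+2d_2+d_3\ge2\delta$. Let $(g,g')$ be the longest of the three gaps, so that its length $d$ is at least $\delta/2$. Let $d'\le d$ be the length of an adjacent gap among the three.

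We will use the following observation. If the outcome is $g$, it stays $g$ when any report is replaced by $[g,g'-\epsilon]$. Indeed, the agent concerned has $g$ as an option and has no option in $(g,g')$. For her new interval $u=g\le v<g'$, so $g$ is her only optimal option.

**Step 3: the two sides are balanced.** Suppose the numbers of agents fixed at $0$ and at $B$ differ. After reflecting the mechanism if necessary, at least $n/2$ of them are at $B$.

Let $j$ report $g$, so that the outcome is $g$. Then replace her report, and all reports at $0$, by $[g,g'-\epsilon]$. The outcome is still $g$. Now $\mathrm{MR}(g)\ge d-\epsilon$ and $\mathrm{MR}(B)=0$. Thus $\alpha\ge d\ge\delta/2$, a contradiction. So $n$ is odd, and each side has $(n-1)/2$ agents.

**Step 4: the bound.** After reflecting if necessary, the gap of length $d'$ lies to the left of $g$. Put $x=(\delta-d'/2-d)^+$, and note that $x\le d$.

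If $x=0$, let $j$ report $[g,g'-\epsilon]$. The outcome is $g$, as in Step 3. If $x>0$, let her report $[a,a+\delta]$ with $a=g-d'/2-\epsilon$. Then $u=g-2\epsilon$ and $v\ge g$, so the outcome is at least $g$, and Lemma 3 forces it to equal $g$. In both cases her right endpoint is $g'+x-\epsilon$.

Now replace all reports at $0$ by $[g,g'-\epsilon]$, which keeps the outcome at $g$. By Lemma 4, we may compute the resulting bound in the limit $\epsilon\to0$. In this limit, for $0\le z\le d$,
$$U(g+z)=d-z+\frac xn,\qquad V(g+z)=\frac zn.$$
These two values agree at $z=(nd+x)/(n+1)\le d$. Hence
$$\alpha\ge\mathrm{MR}(g)-\mathrm{MR}(g+z)=z\ge\frac{(n-\frac32)d+\delta}{n+1}\ge\frac{2n+1}{4n+4}\,\delta.\qquad∎$$

## 4 Implementing the maximum cost objective

In this section we translate the segment to $[-H,H]$, where $H=B/2$. Let $L_1,L_n$ be the smallest and largest left endpoints, and let $R_1,R_n$ be the smallest and largest right endpoints. As shown in [ML19, Appendix E],
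$$\mathrm{MR}(p)=\max\Big\{\frac{R_1+R_n}2-p,\ p-\frac{L_1+L_n}2\Big\}.$$
The error at $p$ is therefore $|p-p_{opt}|$, where $p_{opt}=(L_1+R_1+L_n+R_n)/4$.

**An anonymous and minimax dominant mechanism.** Let $k=\lfloor n/2\rfloor-1$ and $\eta=\delta/(32-16\cdot3^{-k})$. Define an increasing sequence by $g_{-j}=-g_j$ and
$$g_j=2\eta(1-3^{-j})\ \ (0\le j\le k),\qquad g_{k+1}=3g_k+4\eta,\qquad g_{j+2}=g_j+\delta\ \ (j\ge k).$$
Since $\delta=8g_k+16\eta$, we have $g_{k+2}=3g_{k+1}+4\eta$. Moreover,
$$g_{j+1}\le3g_j+4\eta\qquad\text{for all }j\ge-k.\tag{4}$$
Equality holds for $-k\le j<0$ and for $j=k,k+1$. For $0\le j<k$ the left side is below $2\eta$. For $j\ge k+2$ the inequality holds because the gaps repeat with period two.

The grid consists of the $g_j$ that lie in $[-H,H]$. When $\delta\le B/3$ it includes $g_{k+2}$, which lies in $[\delta,17\delta/16]$. Place a phantom at each of $g_{-k},\dots,g_k$, and an extra one at $0$ if $n$ is odd, making $n-1$ phantoms in all. The *geometric-phantom mechanism* rounds each $\mu_i$ to the nearest grid point, with ties broken to the left. It returns the median of the $n$ rounded midpoints and the phantoms.

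**Theorem 12.** *For $n\ge2$ and $\delta\le B/3$, the geometric-phantom mechanism is anonymous and minimax dominant, and its error for the maximum cost is at most $B/4+\eta$.*

*Proof.* An agent's options are the grid points between the two middle values of the other $2n-2$ points. She receives an option nearest to $\mu_i$. No phantom lies strictly between those two values. So she has at most two options, or all her options lie in $[g_k,H]$, or all lie in $[-H,g_{-k}]$. In each case Lemma 1(3) shows that the outcome is optimal for her.

Let $p=g_j$ be the outcome. By symmetry it suffices to show that $p_{opt}-p\le H/2+\eta$.

- **$p$ is the last grid point.** Then $H<p+\delta\le2p$, so $p_{opt}-p\le H/2$.
- **$j\ge-k$ and $p$ is not last.** There are only $n-1$ phantoms, so some rounded midpoint is at most $p$. Thus $L_1+R_1\le g_j+g_{j+1}\le4p+4\eta$ by (4). Hence $p_{opt}\le p+\eta+H/2$.
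- **$j<-k$.** All phantoms exceed $p$, so all rounded midpoints are at most $p$. Gaps have length at most $\delta$, so $L_n\le p+\delta/2$ and $R_n\le p+\delta$. Hence $p_{opt}-p\le3\delta/4\le H/2$. ∎

**An unconditional lower bound.** The next theorem matches Theorem 12 exactly for $n=2$, and up to $O(3^{-n/2}\delta)$ in general.

**Theorem 13.** *For $n\ge2$ and $\delta\le B/3$, every minimax dominant mechanism has error at least $B/4+\delta/32$ for the maximum cost. For $n=2$, its error is at least $B/4+\delta/16$.*

*Proof.* Suppose the error is at most $H/2+\theta$, where $0\le\theta<\delta/16$.

Consider a profile on which every report is $H$ or $-H$ and both values occur. Let $y$ be its outcome. By Lemma 2(1), we can move either group to $y$ without changing the outcome. The resulting errors are $(H+y)/2$ and $(H-y)/2$, so $|y|\le2\theta$. In particular, $\tau_n\le2\theta$.

Now fix agents $1,\dots,n-1$ at $H$. Let $z_0$ be the smallest option of agent $n$, so that $|z_0|\le2\theta$. If she reports $[a,b]$, the outcome $p$ must satisfy
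$$p\ge\frac{a+b}4-\theta.\tag{5}$$
For $a\in[-2\theta,6\theta]$, the interval $[a,a+\delta]$ lies in $[-H,H]$. By (5), this report yields $p\ge\delta/4-2\theta>2\theta$, so Lemma 3 applies to it.

Taking $a=z_0$ gives $u(a)=z_0$. The outcome $z_1>z_0$ is therefore her second smallest option. Let $t=(z_0+z_1)/2$. Exact reports just below $t$ yield $z_0$, so (5) gives $z_1\le3z_0+4\theta$. In particular, $t\le6\theta$.

Finally, let her report $[a,a+\delta]$ with $a$ just below $t$. Then $u(a)<z_1$, so the outcome is at most $z_1$ by Lemma 3. Letting $a$ tend to $t$ in (5) gives
$$\delta\le3z_1-z_0+4\theta\le8z_0+16\theta\le32\theta.$$

For $n=2$ we have $z_0=F(H,-H)$. Reflecting the mechanism and exchanging the two agents changes the sign of this value. We may thus assume $z_0\le0$, which gives $\delta\le16\theta$. ∎

## 5 Conclusions

For the average cost, the optimal error of a deterministic minimax dominant mechanism tends to $\delta/8$ as the population grows, and this limit can be reached without knowing $\delta$. On long segments the optimal error is instead close to $\delta/2$ for large $n$. For the maximum cost, with $\delta\le B/3$, uncertainty adds $\delta/32$ in the limit to the error $B/4$ that is already unavoidable with exact reports.

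Several questions remain. We have not determined the optimal error when $n$ is comparable to $(B/\delta)^2$. For even $n\ge4$, Theorems 10 and 11 differ by $\delta/(2n)$. We also do not know whether randomization can bring the error below $\delta/8$.

## A Proofs for Section 2

**Proof of Lemma 1.** (1) We have $|\ell-p|-\operatorname{dist}(\ell,O)=\max\{p-u(\ell),\,v(\ell)-p\}$. Since $u$ and $v$ are nondecreasing, the maximum over $\ell\in[a,b]$ is as stated. It equals $|p-c|$ plus a term that does not depend on $p$. (Compare [ML19, Claim 5].)

(2) Here $u(a)$ and $v(b)$ are the two options, so $c$ is equidistant from them.

(3) Let $\mu=(a+b)/2$, and let $g<g'$ be consecutive options with midpoint $t$. It suffices to show that $\mu\le t$ implies $c\le t$, and that $\mu\ge t$ implies $c\ge t$. By symmetry, assume $\mu\le t$.

If $a\ge g$, then $u(a)=2a-g$ and $v(b)\le v(2t-a)=2t-2a+g$, so $c\le t$.

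If $a<g$, then $u(a)\le g$ and $b\le t+\delta/2$. If there is an option $g''$ following $g'$, the hypothesis gives $b\le(g'+g'')/2$. Whether or not $g''$ exists, it follows that $v(b)\le g'$, so again $c\le t$. ∎

**Proof of Lemma 2.** (1) An exact report receives a nearest option. So every point of $[0,B]$ has a nearest option, which implies that the option set is closed. Any selection of nearest points is nondecreasing. An option $p$ is the unique option nearest to itself. If $p$ is nearest to $x$, it is also the unique option nearest to each point strictly between $x$ and $p$.

(2) Suppose that agent $i$ has options $p<p'$ with none between them, and that some $z\in A$ lies in $(p,p')$. Let $t=(p+p')/2$. Choose $z'\ne t$ strictly nearer to $z$ than to either $p$ or $p'$. By symmetry, assume $z'<t$.

Raise to $z'$, one at a time, the other agents' reports that lie below $z'$. We claim that after each step, $p$ and $p'$ are still consecutive options of $i$. By (1), every exact report of $i$ in $(t,p']$ still yields $p'$. So $p'$ is an option, and no point of $(p,p')$ is one. If $i$ reports $p$, the new outcome is at least $p$ by monotonicity. It is less than $p'$, because the agent just moved to $z'<t$ could obtain $p$ by returning to her old report. Hence it equals $p$, which proves the claim.

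Now let $i$ report $z'$, so that the outcome is $p$, and lower all remaining reports to $z'$. By (1), we get $F(z',\dots,z')=p$. On the other hand, (1) gives $F(z,\dots,z)=z$. Changing these reports from $z$ to $z'$ one at a time never takes the outcome farther from $z'$, since the agent who moves keeps the old outcome as an option. Thus $|p-z'|\le|z-z'|$, a contradiction.

(3) Let $O$ be the agent's option set. If $\min O\le x$, then $x\in O$ by (2), and the outcome would be $x$. So $x<\min O$, and both $x$ and $0$ yield $\min O$. ∎

**Proof of Lemma 3.** Let $O$ be the option set of $j$, and let $Q$ be the set of other agents who report $B$. Move the agents of $Q$ to $p$, and let $O'$ be the new option set of $j$. By Lemma 2(1), the report $[a,b]$ still yields $p$, and the report $0$ still yields $\min O$.

We claim that $\max O'=p$. Otherwise the outcome exceeds $p$ when $j$ reports $B$. By Lemma 2(3), it is unchanged when the agents of $Q$ then move to $0$. This gives $\tau_j>p$, contrary to the hypothesis. Hence $O'=O\cap[0,p]$ by Lemma 2(2).

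Suppose that $o\in O$ satisfies $u(a)<o<p$. Then $a<p$, so $\operatorname{dist}(a,O')=\operatorname{dist}(a,O)$. Also $b-\operatorname{dist}(b,O')\le p$. Apply Lemma 1(1) to $O'$. The regret of $j$ for $p$ is at least $p-u(a)$, whereas her regret for $o$ is at most
$$\max\{o-u(a),\,p-o\}<p-u(a).$$
This contradicts minimax dominance. ∎
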